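# Optimal measurements for quantum process tomography beyond prime-power dimensions: two outcomes and orthonormal bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error bound and the condition number of the two-stage solution to quantum process tomography depend on the measurement operators. Xiao *et al.* bounded both measurement costs from below and asked for which numbers $J$ of equally used measurements, repetitions allowed, the bounds are attained. We study the two extreme cases.

Two-outcome measurements need $J\ge d^2-1$ in dimension $d$. For every even $d\ge4$ we attain the bounds with some $J\le d^2+8d^{3/2}$, and with every $J\ge2d^2+16d^{3/2}$. The same construction gives equal-weight 2-designs of half-dimensional subspaces of asymptotically minimal size. For odd $d\ge3$ we replace the two-outcome bounds by strictly larger, sharp ones.

Measurements in orthonormal bases need $J\ge d+1$. For every $d\ge2$ we attain the bounds with every $J\ge600(d+1)$. All constructions are explicit.

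## I. Introduction

Quantum process tomography (QPT) reconstructs an unknown process from measurements on its output states. Xiao *et al.* [1] proposed a closed-form two-stage solution whose error bound separates into a factor for the input states and a factor for the measurements. They gave lower bounds for the measurement factor and for the associated condition number, and showed that complete sets of mutually unbiased bases attain both. Such sets are known only in prime-power dimensions. Attainability for other numbers of measurements and outcomes was left open in [1].

For two outcomes, the Pauli operators attain the bounds with the least possible number $J=d^2-1$ of measurements when $d$ is a power of two. The corresponding subspace packings were studied in [2]–[4]. Kocák and Niepel [5] used 1-factorizations to extend these packings to every $d$ for which a real Hadamard matrix of order $d$ is available. This excludes all $d\equiv2\pmod4$ with $d>2$, and for general multiples of four it depends on the open Hadamard conjecture [6]. In odd dimensions, Appleby [7] constructed symmetric families of $d^2$ projectors of rank $(d\pm1)/2$.

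For orthonormal bases, the bounds are attained exactly when the bases form an equal-weight projective 2-design. Roy and Scott [8] constructed weighted designs from bases, and McConnell and Gross [9] reduced the number of bases to $O(d)$. Without the partition into bases, Jasper and Mixon [10] obtained weighted designs with $d^2+O(d^{1.525})$ vectors. Arman *et al.* [11] obtained an equal-weight design with $8d(d+1)$ vectors, counted with multiplicity.

These constructions do not allow an arbitrary number of equally weighted measurements. For that problem, with either number of outcomes, the best published bound we know is Kane's theorem for homogeneous spaces [12, Theorem 10]. It requires $J$ of order $d^8$.

The contributions of this paper are as follows.

1. For every even $d\ge4$, at most $d^2+8d^{3/2}$ two-outcome measurements attain both bounds, and so does every number $J\ge2d^2+16d^{3/2}$. No Hadamard matrix is used.
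2. For the same $d$, there is an equal-weight 2-design of at most $d^2+8d^{3/2}$ subspaces of dimension $d/2$. The lower bound is $d^2$, and the packings of [2], [4], [5] have $2(d^2-1)$ subspaces.
3. For odd $d\ge3$, the two-outcome bounds of [1] are never attained, and we determine the sharp bounds.
4. For every $d\ge2$ and every $J\ge600(d+1)$, there are $J$ orthonormal bases attaining both bounds. The order of this threshold is optimal.

Section II formulates the problem. Section III treats two-outcome measurements and Section IV treats orthonormal bases. Section V gives examples and Section VI concludes.

*Notation:* $\|A\|$ is the Frobenius norm and $\mathrm i=\sqrt{-1}$. The mean of a $2\pi$-periodic function $f$ is $\langle f\rangle$. A trigonometric polynomial of degree less than $N$ has the same mean over any $N$ equally spaced points. We use this fact without further comment.

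## II. Preliminaries and the optimal measurement problem

Consider $J$ POVMs $\{P_{a,j}\}_{a=1}^n$ on $\mathbb C^d$, where $1\le j\le J$ and $2\le n\le d$. As in [1], each POVM receives the same number of copies, and the POVMs need not be distinct. Let $C$ be the matrix whose rows are the vectorized operators $P_{a,j}$. The eigenvalues of $C^\dagger C$ are those of the quadratic form
$$Q(A)=\sum_{a,j}\big(\operatorname{Tr}AP_{a,j}\big)^2$$
on the Hermitian matrices.

The measurements enter the error bound of [1, Theorem 1] through $J\operatorname{Tr}((C^\dagger C)^{-1})$. By [1, Theorem 4],
$$J\operatorname{Tr}\big((C^\dagger C)^{-1}\big)\ge\frac nd\Big(1+\frac{(d^2-1)^2}{n-1}\Big),\qquad \operatorname{cond}(C)^2\ge\frac{d^2-1}{n-1}.\tag{1}$$
Both equalities hold if and only if $Q$ has one eigenvalue $Jd/n$ and all its other eigenvalues equal
$$\Lambda=\frac{Jd(n-1)}{n(d^2-1)}.$$
We then call the collection *optimal*. The optimal collections form the set denoted $\underline{\mathrm{OMO}}$ in [1].

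**Problem 1.** Given $d$ and $n$, for which $J$ does an optimal collection exist?

**Proposition 1.** A collection is optimal if and only if every $P_{a,j}$ is a projector of rank $d/n$ and $Q(A)=\Lambda\|A\|^2$ for all traceless Hermitian $A$. In particular, optimality requires $n\mid d$ and $J\ge(d^2-1)/(n-1)$.

*Proof.* Suppose the collection is optimal. The trace of $Q$ is then $Jd$, so $\sum\operatorname{Tr}P_{a,j}^2=\sum\operatorname{Tr}P_{a,j}$ and all $P_{a,j}$ are projectors. The Cauchy–Schwarz inequality gives $Q(I/\sqrt d)\ge Jd/n$, with equality only if all traces equal $d/n$. Since $Jd/n$ is the largest eigenvalue, equality holds and $I$ is an eigenvector. Hence $Q=\Lambda\|\cdot\|^2$ on the traceless matrices.

Conversely, equal traces and $\sum_aP_{a,j}=I$ make $I$ an eigenvector with eigenvalue $Jd/n$. Finally, the traceless parts of one POVM span at most $n-1$ dimensions, which gives the bound on $J$. ∎

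For $n=2$ we write the POVM elements as $(I\pm H_j)/2$. Optimality then means that the $H_j$ are traceless Hermitian unitaries satisfying
$$\frac1J\sum_{j=1}^J\big(\operatorname{Tr}AH_j\big)^2=\frac d{d^2-1}\|A\|^2\quad\text{for all traceless Hermitian }A.\tag{2}$$

## III. Two-outcome measurements

**Theorem 1.** Let $d\ge4$ be even, and suppose that either

- (a) $J=(d-1)N$ for an integer $N\ge d+8\sqrt d$, or
- (b) $J$ is any integer with $J\ge2d^2+16d^{3/2}$.

Then there are traceless Hermitian unitaries $H_1,\dots,H_J$ that satisfy (2) and $\sum_jH_j=0$.

As in [5], we start from a 1-factorization of the complete graph on the $d$ basis vectors. Each perfect matching supports block-diagonal operators with one Bloch vector on each edge. Equatorial Bloch vectors cover the off-diagonal matrices, and [5] covers the diagonal matrices by a Hadamard matrix. We instead tilt every Bloch vector slightly out of the equator.

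Independent tilts on the $d/2$ edges would require about $d/2$ extra measurements per matching. We correlate the tilts so that $O(\sqrt d)$ extra measurements suffice, and arrange for the correlations to cancel in the sum over matchings.

Throughout the proof, $q=d-1$ and $h=d/2-1\ge1$.

### A. Correlations that cancel

The next lemma is a variant of Golay's complementary sequences [13]. It controls sums of positions as well as differences.

**Lemma 1.** There are a partition of $\{0,\dots,h\}$ into $\Gamma\le4\sqrt h-2$ groups and numbers $g_y\in\{\pm1,\pm\mathrm i\}$ with the following properties.

- (i) Every group has at most $\sqrt h$ elements. At most four groups are singletons, and $\{0\}$ is one of them. Every other group splits into pairs $\{y,y+1\}$ with $g_{y+1}=\pm\mathrm ig_y$.
- (ii) Put $\Sigma_{yy'}=\operatorname{Re}(g_y\bar g_{y'})$ when $y,y'$ lie in the same group, and $\Sigma_{yy'}=0$ otherwise. Then, as Laurent polynomials in $x$,
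$$\sum_{y\ne y'}\Sigma_{yy'}x^{y-y'}=0,\qquad\sum_{y\ne y'}\Sigma_{yy'}x^{y+y'}=0.\tag{3}$$

*Proof.* Let $B_0(x)=1+\mathrm ix$ and $B_1(x)=x^2-\mathrm ix^3$, and let a bar denote conjugation of coefficients. Direct expansion gives
$$\sum_{t=0}^1B_t(x)\bar B_t(x^{-1})=4,\qquad\sum_{t=0}^1B_t(x)\bar B_t(x)=1+x^2+x^4+x^6.\tag{4}$$

For an interval of $4^s$ integers starting at $y_0$, consider the $2^s$ polynomials
$$B_{\mathbf t}(x)=x^{y_0}\prod_{\ell=0}^{s-1}B_{t_\ell}\big(x^{4^\ell}\big),\qquad\mathbf t\in\{0,1\}^s.$$
Their supports have size $2^s$ and partition the interval. We take these supports as groups and the coefficients as the $g_y$. If $s\ge1$, the factor with $\ell=0$ supplies the pairs in (i).

Multiplying the identities (4) over $\ell$ gives
$$\sum_{\mathbf t}B_{\mathbf t}(x)\bar B_{\mathbf t}(x^{-1})=4^s,\qquad\sum_{\mathbf t}B_{\mathbf t}(x)\bar B_{\mathbf t}(x)=\sum_{y=y_0}^{y_0+4^s-1}x^{2y}.$$
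The right sides are exactly the terms with $y=y'$. Taking real parts of coefficients proves (3) for the interval.

Write $h=\sum_{s=0}^{m}d_s4^s$ with $0\le d_s\le3$ and $d_m\ge1$. Split $\{1,\dots,h\}$ into $d_s$ intervals of length $4^s$ for each $s$, and add the group $\{0\}$ with $g_0=1$. Each group has at most $2^m\le\sqrt h$ elements, and there are $d_0+1\le4$ singletons. Moreover,
$$\Gamma=1+\sum_sd_s2^s\le(d_m+3)2^m-2\le4\sqrt{d_m}\,2^m-2\le4\sqrt h-2.\qquad∎$$

### B. A curve of observables

**Assignment of frequencies.** Call each pair and each singleton in Lemma 1 a *slot*. Number the groups $\gamma=1,\dots,\Gamma$ so that their slot counts satisfy $p_1\ge\dots\ge p_\Gamma$, and number the slots within each group.

For $1\le\ell\le p_1$, let $\Gamma_\ell$ be the number of groups with at least $\ell$ slots. Starting at $\Gamma+1$, place consecutive intervals of $2\Gamma_\ell+1$ integers, and let $v_\ell$ be the centre of the $\ell$-th interval. Give slot $\ell$ of group $\gamma$ the two frequencies $v_\ell\pm\gamma$.

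These frequencies are all distinct and lie in $(\Gamma,K]$, where
$$K=\Gamma+2\sum_\gamma p_\gamma+p_1\le(4\sqrt h-2)+(h+5)+\sqrt h=\frac d2+5\sqrt h+2.$$
By the Cauchy–Schwarz inequality, $5\sqrt h+2\le\sqrt{29(h+1)}<4\sqrt d$. Therefore
$$2K<d+8\sqrt d.\tag{5}$$

**Bloch vectors.** Let $c=\sqrt{2/(d+1)}$ and $w=\sqrt{1-c^2}$. Put $\epsilon_y=-1$ if $y$ is the second member of a pair, and $\epsilon_y=1$ otherwise. For $y$ in slot $\ell$ of group $\gamma$, define
$$t_y=\gamma\theta+\arg g_y,\qquad z_y(\theta)=c\cos t_y,\qquad\phi_y(\theta)=e^{\mathrm iv_\ell\theta}\big(w\cos t_y+\mathrm i\epsilon_y\sin t_y\big).$$
Then $|\phi_y|^2+z_y^2=1$ for all $\theta$.

**Lemma 2.** All $\phi_y$ and $z_y$ have mean zero, and for all $y,y'$,
$$\langle\phi_y\bar\phi_{y'}\rangle=\frac d{d+1}\delta_{yy'},\qquad\langle\phi_y\phi_{y'}\rangle=\langle\phi_yz_{y'}\rangle=0,\qquad\langle z_yz_{y'}\rangle=\frac{\Sigma_{yy'}}{d+1}.$$

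*Proof.* The function $z_y$ has frequencies $\pm\gamma$, and
$$\phi_y=\frac{w+\epsilon_y}2\,g_y\,e^{\mathrm i(v_\ell+\gamma)\theta}+\frac{w-\epsilon_y}2\,\bar g_y\,e^{\mathrm i(v_\ell-\gamma)\theta}.$$
The frequencies of $\phi_y$ exceed $\Gamma$. This gives the zero means and the two middle identities. We also have $\langle z_yz_{y'}\rangle=c^2\Sigma_{yy'}/2$ and $\langle|\phi_y|^2\rangle=(w^2+1)/2=d/(d+1)$.

Different slots use different frequencies. If $y\ne y'$ share a slot, then $\epsilon_{y'}=-\epsilon_y$, and
$$\langle\phi_y\bar\phi_{y'}\rangle=\frac{w^2-1}2\operatorname{Re}(g_y\bar g_{y'})=0.\qquad∎$$

**The observables.** Index the basis of $\mathbb C^d$ by $\mathbb Z_q\cup\{\infty\}$. Let $X_y,Y_y,Z_y$ be the Pauli matrices on the ordered pair $(|y\rangle,|{-y}\rangle)$ for $1\le y\le h$, and on $(|0\rangle,|\infty\rangle)$ for $y=0$. Define
$$H(\theta)=\sum_{y=0}^h\big(\operatorname{Re}\phi_y\,X_y+\operatorname{Im}\phi_y\,Y_y+z_yZ_y\big).$$
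This is a traceless Hermitian unitary for every $\theta$. As a trigonometric polynomial, it has mean zero and degree at most $K$. Let $S$ be the unitary that sends $|x\rangle$ to $|x+1\rangle$ for $x\in\mathbb Z_q$ and fixes $|\infty\rangle$.

**Proposition 2.** For every traceless Hermitian $A$,
$$\frac1q\sum_{k\in\mathbb Z_q}\Big\langle\big(\operatorname{Tr}AS^kH(\theta)S^{-k}\big)^2\Big\rangle=\frac d{d^2-1}\|A\|^2.\tag{6}$$

*Proof.* Since $q$ is odd, the pairs $\{k+y,k-y\}$ and $\{k,\infty\}$ run exactly once through all unordered pairs of indices. By Lemma 2, the functions $\operatorname{Re}\phi_y$ and $\operatorname{Im}\phi_y$ are mutually orthogonal and orthogonal to all $z_{y'}$. Each has mean square $d/(2(d+1))$. The $X$ and $Y$ terms therefore contribute
$$\frac d{d+1}\sum_{x\ne x'}|A_{xx'}|^2$$
to the sum over $k$.

Put $a_x=A_{xx}$. Since $\sum_xa_x=0$, the $Z$ terms with $y=y'$ contribute
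$$\frac1{d+1}\sum_{\{x,x'\}}(a_x-a_{x'})^2=\frac d{d+1}\sum_xa_x^2.$$

It remains to consider the $Z$ terms with $y\ne y'$. Only $y,y'\ge1$ occur, because $\{0\}$ is a group. With $r(t)=\sum_{k\in\mathbb Z_q}a_ka_{k+t}$, we have
$$\sum_k(a_{k+y}-a_{k-y})(a_{k+y'}-a_{k-y'})=2r(y-y')-2r(y+y').$$
Multiplying by $\Sigma_{yy'}$ and summing over $y\ne y'$ gives zero by (3).

The whole sum over $k$ is thus $\frac d{d+1}\|A\|^2$. Dividing by $q=d-1$ proves (6). ∎

### C. Sampling the curve

*Proof of Theorem 1.* (a) Take the $qN$ operators $S^kH(2\pi j/N)S^{-k}$, where $k\in\mathbb Z_q$ and $0\le j<N$. The functions averaged in (6) have degree at most $2K$, and $2K<N$ by (5). Hence (6) becomes (2). The operators sum to zero because $\langle H\rangle=0$.

(b) Choose an orthonormal eigenbasis $f_0,\dots,f_{q-1}$ of $S$ on the span of the $|x\rangle$, $x\in\mathbb Z_q$, with $Sf_j=e^{2\pi\mathrm ij/q}f_j$. Define
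$$U(t)=|\infty\rangle\langle\infty|+\sum_{j=0}^{q-1}e^{\mathrm ijt}f_jf_j^\dagger,\qquad H(t,\theta)=U(t)H(\theta)U(t)^\dagger.$$
Then $U(t+2\pi/q)=U(t)S$. Apply (6) to $U(t)^\dagger AU(t)$ and average over $t$. This shows that the mean of $(\operatorname{Tr}AH(t,\theta))^2$ over the torus is $\frac d{d^2-1}\|A\|^2$. The mean of $H(t,\theta)$ is zero.

We compute both means by a rank-one lattice rule [14]. Let $L=2q-1$ and
$$H_j=H\Big(\frac{2\pi j}J,\frac{2\pi jL}J\Big),\qquad1\le j\le J.$$
The two integrands contain only monomials $e^{\mathrm i(at+b\theta)}$ with $|a|\le L-1$ and $|b|\le2K$. For $(a,b)\ne(0,0)$, inequality (5) gives
$$0<|a+Lb|<L(2K+1)<(2d-3)(d+8\sqrt d+1)<2d^2+16d^{3/2}\le J.$$
Every nonconstant monomial therefore has mean zero over the $J$ points. This proves (2) and $\sum_jH_j=0$. ∎

Following [2], [4], projectors $P_1,\dots,P_J$ of equal rank form an *equal-weight 2-design* if $\frac1J\sum_jP_j\otimes P_j$ equals the Haar average over all projectors of that rank.

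**Corollary 1.** Let $d\ge4$ be even.

- (i) The least size of an optimal collection of two-outcome measurements lies between $d^2-1$ and $d^2+8d^{3/2}$.
- (ii) The least size of an equal-weight 2-design of rank-$d/2$ projectors lies between $d^2$ and $d^2+8d^{3/2}$.

*Proof.* Taking $N=\lceil d+8\sqrt d\,\rceil$ in Theorem 1(a) gives $J<d^2+8d^{3/2}$. Together with Proposition 1, this proves (i).

A Haar-random traceless Hermitian unitary has mean zero. Its second moment is isotropic on the traceless matrices, so it satisfies the averaged form of (2). The operators of Theorem 1 have the same first and second moments, and hence the projectors $(I+H_j)/2$ form a 2-design.

The Haar average of $(\operatorname{Tr}AP)^2$ is positive for every nonzero Hermitian $A$. The projectors of any 2-design must therefore span all $d^2$ dimensions. ∎

### D. Odd dimensions

By Proposition 1, no optimal two-outcome collection exists when $d$ is odd. The next result shows exactly how far (1) can be raised. The attaining operators are the well-known phase-point operators [7], [15].

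**Theorem 2.** Let $d\ge3$ be odd. Every informationally complete collection of $J$ two-outcome POVMs satisfies
$$J\operatorname{Tr}\big((C^\dagger C)^{-1}\big)\ge2d(d^2-1)+\frac{2d}{d^2+1},\qquad\operatorname{cond}(C)^2\ge d^2+1.$$
Both bounds are attained simultaneously with $J=d^2$.

*Proof.* Write the POVM elements as $(I\pm H_j)/2$ with $-I\le H_j\le I$. We first claim that
$$\|H_j\|^2\le\min\{d,\ d-1+(\operatorname{Tr}H_j)^2\}.$$
Only the case $|\operatorname{Tr}H_j|<1$ needs proof. For a fixed trace, the sum of squared eigenvalues is maximized at a vertex of the constraint polytope, where at least $d-1$ eigenvalues are $\pm1$. The sum of these $d-1$ eigenvalues is even and less than $2$ in absolute value, so it is zero. The last eigenvalue then equals the trace, which proves the claim.

Put $\tau=\frac1{Jd}\sum_j(\operatorname{Tr}H_j)^2$. The form $Q/J$ takes the value $(d+\tau)/2$ at $I/\sqrt d$. By the claim, its trace on the traceless matrices is at most $b(\tau)/2$, where
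$$b(\tau)=\min\{d-\tau,\ (d-1)(1+\tau)\}.$$
Each diagonal entry of the inverse of a positive definite matrix is at least the reciprocal of the corresponding entry. Consequently,
$$J\operatorname{Tr}\big((C^\dagger C)^{-1}\big)\ge\frac2{d+\tau}+\frac{2(d^2-1)^2}{b(\tau)},\qquad\operatorname{cond}(C)^2\ge\frac{(d+\tau)(d^2-1)}{b(\tau)}.$$
Both right sides decrease for $\tau\le1/d$ and increase for $\tau\ge1/d$. Their values at $\tau=1/d$ are the stated bounds.

For attainment, take the operators $|x\rangle\mapsto e^{2\pi\mathrm iv(u-x)/d}|2u-x\rangle$ with $u,v\in\mathbb Z_d$. They are $d^2$ mutually orthogonal Hermitian unitaries. Hence $Q$ has one eigenvalue $d(d^2+1)/2$ and all others equal to $d/2$, which gives equality. ∎

## IV. Orthonormal bases

**Theorem 3.** For every $d\ge2$ and every $J\ge600(d+1)$, there is an optimal collection of $J$ orthonormal bases of $\mathbb C^d$, with repetitions allowed.

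For a collection of bases, put
$$T_{jk,lm}=\sum_xx_jx_k\bar x_l\bar x_m,$$
where $x$ runs through all basis vectors. By Proposition 1, it suffices to arrange that
$$T_{jk,lm}=\frac J{d+1}\big(\delta_{jl}\delta_{km}+\delta_{jm}\delta_{kl}\big).\tag{7}$$
We call a quadruple $(j,k,l,m)$ *paired* if $\{j,k\}=\{l,m\}$.

The constructions of [8], [9] combine phase-modulated Fourier bases with a weighted standard basis. Turning that weight into an integer multiplicity forces $J$ to be a multiple of $d+1$. We add phase-modulated sine bases, whose number can be chosen freely. A continuous deformation of the Fourier bases then cancels their unwanted moments.

### A. Phase averaging

Let $j^*=d+1-j$, $\mu_j=\min\{j,j^*\}$ and $r=\lfloor(d-1)/2\rfloor$. Divide $\{1,\dots,d\}$ into the *classes* $\mathcal L=\{1,\dots,r\}$, $\mathcal U=\{j^*:j\in\mathcal L\}$, and one singleton class for each of the one or two remaining *central* indices.

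Label $\mathcal L$ by $0$, $\mathcal U$ by $1$, and the central classes by $3$ and $7$. Let $\lambda_j$ be the label of the class of $j$. Choose a prime $p$ with $2d<p<4d$, and put
$$\omega_j=(j^2\bmod p)+2p\lambda_j,$$
with the residue taken in $[0,p)$. We call a quadruple *resonant* if $\omega_j+\omega_k=\omega_l+\omega_m$. The use of the parabola goes back to [16], and the use of additional labels to [9].

**Lemma 3.** In a resonant quadruple, $j,k$ lie in the same classes as $l,m$, up to order. The quadruple is paired if it contains a central index, or if $\pm j\pm k\pm l\pm m=0$ for some choice of signs.

*Proof.* The two sums of residues differ by less than $2p$. Hence $\lambda_j+\lambda_k=\lambda_l+\lambda_m$ and $j^2+k^2\equiv l^2+m^2\pmod p$. The sums of two labels from $\{0,1,3,7\}$ are distinct, which proves the first statement.

If an index is central, we may assume $j=l$. Then $k^2\equiv m^2\pmod p$, and $k=m$ because $p>2d$.

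Finally, suppose that $j_1+k_1=l_1+m_1$, where $j_1=\pm j$ and similarly for the other indices. The sums of squares also agree modulo $p$, so $j_1k_1\equiv l_1m_1$. Thus $\{j_1,k_1\}$ and $\{l_1,m_1\}$ are the roots of the same quadratic over $\mathbb F_p$. Since $p>2d$, they agree as integers. ∎

The *$N$-fold modulation* of a basis consists of its images under the $N$ unitaries
$$\operatorname{diag}\big(e^{2\pi\mathrm it\omega_1/N},\dots,e^{2\pi\mathrm it\omega_d/N}\big),\qquad0\le t<N.$$
We have $|\omega_j+\omega_k-\omega_l-\omega_m|<30p<120d$. For $N\ge120d$, modulation therefore multiplies the resonant entries of $T$ by $N$ and makes all other entries zero.

### B. Two families of bases

**Sine basis.** The vectors with entries $\sqrt{2/(d+1)}\,\sin(\pi aj/(d+1))$, $1\le a\le d$, form an orthonormal basis. Put $s_j(\theta)=\sqrt2\sin\mu_j\theta$.

Replacing $j$ by $j^*$ multiplies an entry by $(-1)^{a+1}$. By Lemma 3, these signs cancel in a resonant quadruple. Extending the sum over $a$ by symmetry to all residues modulo $2d+2$ gives
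$$T_{jk,lm}=\frac1{d+1}\langle s_js_ks_ls_m\rangle\tag{8}$$
for resonant quadruples, provided that $\mu_j+\mu_k+\mu_l+\mu_m<2d+2$. The only exception occurs when $d$ is odd and all four indices are central. Direct summation then gives $2/(d+1)$.

**Deformed Fourier bases.** For $\eta\in[-1,1]$, choose real $\alpha,\beta$ with $\alpha^2+\beta^2=1$ and $2\alpha\beta=\eta$. For $j\in\mathcal L$, put
$$f_j=\alpha e^{\mathrm ij\theta}-\beta e^{-\mathrm ij\theta},\qquad f_{j^*}=\beta e^{\mathrm ij\theta}+\alpha e^{-\mathrm ij\theta}.$$
If $d$ is odd, the central function is $1$. If $d$ is even, the two central functions are $\alpha+\mathrm i\beta e^{\mathrm id\theta/2}$ and $\mathrm i\beta+\alpha e^{\mathrm id\theta/2}$.

The vector $f(\theta)$ is a fixed unitary image of a vector of exponentials whose frequencies form a complete residue system modulo $d$. Hence the $2d$ vectors $f(\pi a/d)/\sqrt d$, $0\le a<2d$, split by the parity of $a$ into two orthonormal bases. The products $f_jf_k\bar f_l\bar f_m$ have degree at most $2d-2$, so these two bases together give
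$$T_{jk,lm}=\frac2d\langle f_jf_k\bar f_l\bar f_m\rangle.\tag{9}$$

### C. Proof of Theorem 3

Let $R$ be the largest multiple of $4$ with $(R+120)(d+1)\le J$, so that $R\ge480$. Put
$$N=J-R(d+1),\qquad\nu=\frac N{d+1},\qquad\tau=\frac\nu R,\qquad\eta_\pm=\tau\pm\sqrt{\tau-\tau^2}.$$
Then $120\le\nu<124$ and $\tau<1/2$. It follows that $|\eta_\pm|\le1$ and
$$\frac R2(\eta_++\eta_-)=\frac R2(\eta_+^2+\eta_-^2)=\nu.\tag{10}$$

Our collection consists of

- the $N$-fold modulation of the sine basis;
- the $(Rd/4)$-fold modulations of the two deformed Fourier bases, for each of $\eta_+$ and $\eta_-$;
- $R$ copies of the standard basis.

There are $N+Rd+R=J$ bases, and $J/(d+1)=\nu+R$. Both modulation orders are at least $120d$, so all nonresonant entries of $T$ vanish.

Apart from the exception noted after (8), equations (8) and (9) show that a resonant entry equals
$$\nu\langle s_js_ks_ls_m\rangle+\frac R2\sum_{\eta=\eta_\pm}\langle f_jf_k\bar f_l\bar f_m\rangle+R\,\delta_{jk}\delta_{jl}\delta_{jm}.\tag{11}$$
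We compare this with (7).

**Paired quadruples.** Put $\sigma_j=-1$ on $\mathcal L$ and $\sigma_j=1$ on $\mathcal U$. For noncentral $j$ we have $|f_j|^2=1+\sigma_j\eta\cos2\mu_j\theta$. For even $d$, the two central functions have squared moduli $1\mp\eta\sin(d\theta/2)$. Thus, for $j\ne k$,
$$\langle s_j^2s_k^2\rangle=1+\tfrac12\delta_{k,j^*},\qquad\langle|f_j|^2|f_k|^2\rangle=1-\tfrac12\eta^2\delta_{k,j^*}.$$
By (10), the entry (11) equals $\nu+R$.

If all four indices equal $j$ and $j\ne j^*$, then $\langle s_j^4\rangle=3/2$ and $\langle|f_j|^4\rangle=1+\eta^2/2$. The entry is $\frac32\nu+(R+\frac12\nu)+R=2(\nu+R)$. In the exceptional case $j=j^*$, it is $2\nu+R+R$, which is the same value.

**Resonant quadruples that are not paired.** By Lemma 3, no index is central. We may assume that $j,l$ share a class and that $k,m$ share a class. Then
$$s_js_l=\cos(\mu_j-\mu_l)\theta-\cos(\mu_j+\mu_l)\theta,$$
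$$f_j\bar f_l=\xi e^{\mathrm i(\mu_j-\mu_l)\theta}+(1-\xi)e^{-\mathrm i(\mu_j-\mu_l)\theta}+\sigma_j\eta\cos(\mu_j+\mu_l)\theta,$$
where $\xi$ is $\alpha^2$ or $\beta^2$. The same formulas hold for $k,m$. Only the following coincidences of frequencies can contribute to (11), and their contributions add.

1. $|\mu_j-\mu_l|=|\mu_k-\mu_m|$. This means $j-l=\pm(k-m)$, which Lemma 3 excludes.
2. $\mu_j+\mu_l=|\mu_k-\mu_m|$. By (10), the contribution is $\frac\nu2(\sigma_j-1)$, which vanishes for $j\in\mathcal U$. For $j\in\mathcal L$ the relation reads $j+l=|k-m|$, which Lemma 3 excludes.
3. $\mu_k+\mu_m=|\mu_j-\mu_l|$. This is symmetric to case 2.
4. $\mu_j+\mu_l=\mu_k+\mu_m$. By (10), the contribution is $\frac\nu2(1+\sigma_j\sigma_k)$, which vanishes if the classes differ. If they agree, the relation reads $j+l=k+m$, which Lemma 3 excludes.

All these entries are therefore zero, and (7) holds. ∎

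## V. Examples

Consider the dimensions $d=2\cdot4^s+2$ with $s\ge1$, for which no real Hadamard matrix of order $d$ exists. Lemma 1 gives $2^s$ groups of size $2^s$ and the singleton $\{0\}$, so $K=4^s+3\cdot2^{s-1}+3$. The proof of Theorem 1(a) needs only $N=2K+1$. This gives the following sizes.

| $d$ | $N$ | $J=(d-1)N$ | Lower bound $d^2-1$ | Ratio |
|---|---|---|---|---|
| 10 | 21 | 189 | 99 | 1.91 |
| 34 | 51 | 1,683 | 1,155 | 1.46 |
| 130 | 159 | 20,511 | 16,899 | 1.21 |
| 2050 | 2151 | 4,407,399 | 4,202,499 | 1.05 |

For $d=10$, the groups are $\{1,2\}$, $\{3,4\}$ and $\{0\}$, with $(g_0,\dots,g_4)=(1,1,\mathrm i,1,-\mathrm i)$. There is a single frequency interval, centred at $v_1=7$. The three slots use the frequency pairs $\{6,8\}$, $\{5,9\}$ and $\{4,10\}$.

## VI. Conclusion

We have shown that the measurement bounds of [1] cannot be improved for two-outcome measurements in even dimensions $d\ge4$ once $J\ge2d^2+16d^{3/2}$. They are already attained with $(1+o(1))d^2$ measurements, which is asymptotically minimal. In odd dimensions the two-outcome bounds can be raised, and Theorem 2 gives their sharp values. For orthonormal bases, the bounds are attained in every dimension for every $J\ge600(d+1)$.

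Problem 1 is not settled completely. We have not determined the exact minimum number of two-outcome measurements in a general even dimension. Below $2d^2+16d^{3/2}$, Theorem 1 covers only multiples of $d-1$. We have also not treated outcome numbers $2<n<d$ or optimized the constant in Theorem 3.
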